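\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dv}{div}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

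\begin{document}

\title[Variational Families and Their Representations]{On the Variational Families that Admit Gradient Flow and Diffusion Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field and Gaussian variational inference can each be written as a contracting Wasserstein gradient flow, as a nonlinear Fokker--Planck equation and as a McKean--Vlasov diffusion. We ask which other variational families share these representations, and answer the question for all location--scale exponential families, parametric or not, that contain the standard Gaussian. Each representation implies the other two. They hold exactly when, in suitable orthogonal coordinates, the family is a product of unconstrained blocks and one Gaussian block whose covariance ranges over a Jordan algebra. In these families the flow contracts at the rate given by the log-concavity of the posterior. In all others, including the Markov chain and tree families, strongly log-concave posteriors produce arbitrarily large instantaneous rates of expansion. We also prove, without any exponential structure, that a displacement convex family of finite dimension that is preserved by the heat flow consists of Gaussians.
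\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A Bayesian model combines a prior and a likelihood into a posterior $p\propto e^{-V}$ for a latent variable $\theta\in\R^d$. The potential $V(\theta)=-\log \mathsf{P}(\pmb{x},\theta)$ is explicit, but integrals against $p$ usually are not. \emph{Variational Inference (VI)}~\cite{blei,wj} selects a family $\calq$ of manageable distributions and reports the member that is closest to $p$ in Kullback--Leibler divergence. It therefore solves
\begin{equation}\label{opt:vi}
\min_{\nu\in\calq}J(\nu),\qquad J(\nu):=\int V\,d\nu+\int\nu\log\nu\,d\theta .
\end{equation}

Without the constraint, steepest descent for $J$ in the Wasserstein metric $W_2$ is the Fokker--Planck equation, which also describes the law of the Langevin diffusion~\cite{jko,gtsa}. Ghosh, Lu, Nowicki and Zhang~\cite{glnz} carried these three representations over to \emph{Mean Field VI (MFVI)}, where $\calq$ consists of the product measures. Lambert et al.~\cite{lambert} did the same for the Gaussian family. In both cases the gradient flow is a contraction when $V$ is strongly convex, which gives convergence. The drift of the diffusion is built from averages of derivatives of $V$, which makes simulation by particles possible.

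The framework of~\cite{glnz} was put forward as a source of convergence guarantees for further VI methods, and there is good reason to want them. Product measures ignore all dependence, while Gaussians cannot fit skewness or tails. One would like to let neighbouring coordinates interact, or to add a few higher order terms to a Gaussian potential, and still keep the representations. This article determines when that is possible.

\textbf{Contributions:} We work mainly with exponential families, of finite or infinite dimension, that are invariant under changes of location and scale and contain the standard Gaussian. This class includes the mean-field and block mean-field families, the Markov random fields on any graph, Gaussians with linear constraints on the precision, and polynomial exponential families.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that in this class the contracting gradient flow, displacement convexity of $\calq$, the Fokker--Planck representation and the diffusion representation are all equivalent. They hold if and only if $\calq$ is a product, over orthogonal subspaces, of unconstrained blocks and of a Gaussian block whose covariance lies in a Jordan algebra of symmetric matrices. We call such a family \emph{split}.
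\item Theorem~\ref{thm:split} constructs the three representations for every split family, with an explicit drift, and proves contraction at rate $\lambda$ for $\lambda$-convex $V$. Together with Theorem~\ref{thm:main} this is a dichotomy: either the flow contracts at the full rate, or its rate of expansion has no bound that is uniform over $1$-convex potentials.
\item Corollary~\ref{cor:examples} applies the classification to the usual refinements of MFVI. The only way to enlarge the mean-field family within the class and keep any one of the representations is to merge coordinates into independent blocks.
\item Theorem~\ref{thm:param} treats arbitrary families of finite dimension, such as finite mixtures or normalizing flows of a fixed architecture. If such a family is displacement convex and is preserved by the heat flow, then all of its members are Gaussian.
\end{itemize}

\textbf{Prior Work:} The existing results verify the representations for one family at a time. Besides~\cite{glnz}, the mean-field flow was studied by Yao and Yang~\cite{yy} and by Lacker~\cite{lacker}. Lacker identified its drift as an orthogonal projection and proved contraction, and we adopt his point of view. Displacement convexity of the product measures underlies the rates for coordinate ascent in~\cite{al,lz} and the polyhedral method of~\cite{jcp}. The diffusion underlies the particle algorithm of~\cite{du}. Radial families are treated in~\cite{radial}. Theorem~\ref{thm:split} combines and extends the constructions of~\cite{lacker,lambert}; the main new content here is the converse. The closest general result is due to Chaintron and Lacker~\cite{cl}, who show that a functional is geodesically convex on any submanifold that its gradient flow (in the sense of an evolution variational inequality) preserves. That is a sufficient condition, and we know of no earlier classification.

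Jordan algebras entered covariance modelling through Jensen's description~\cite{jensen} of the hypotheses that are linear in both the covariance and its inverse. Our theorems concern the Euclidean Wasserstein geometry. They do not exclude guarantees obtained by other means, such as those for star-structured families in~\cite{sheng}.

\textbf{Organization:} Sec.~\ref{sec:reps} recalls the three representations. Sec.~\ref{sec:form} defines the families, states the classification and reduces it to two algebraic properties. Sec.~\ref{sec:gf} derives these properties from the gradient flow. Sec.~\ref{sec:pde} derives them from the PDE and the SDE, and then proves the converse. Sec.~\ref{sec:param} deals with general parametric families. The results we quote are collected in Appendix~\ref{app:background} as (B1)--(B6), and the remaining proofs are in Appendix~\ref{app:proofs}.

\section{Representations of Variational Inference}
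\label{sec:reps}

Let $\calp_2$ be the space of probability measures on $\R^d$ with finite second moment. We identify a measure with its density, write $\gamma=N(0,I)$, and write $\ip{\cdot}{\cdot}_\nu$ for the inner product of vector fields in $L^2(\nu)$. The optimal map from $\nu$ to $\sigma$ is $T_\nu^\sigma$. A subset of $\calp_2$ is \emph{displacement convex} if it contains a $W_2$ geodesic between any two of its points.

The set $\cals\subset\calp_2$ consists of the measures with a smooth, strictly positive density. A \emph{potential} of $\nu\in\cals$ is any $f$ with $\nu\propto e^{-f}$. For $\lambda>0$, let $\calv_\lambda$ be the set of smooth $V$ with $\nabla^2V\succeq\lambda I$ whose derivatives of each order $k\ge2$ are bounded.

The Wasserstein gradient of $J$ at $\nu$ is $\nabla V+\nabla\log\nu$. Suppose that $\calq$ has a tangent space $\calt_\nu\subset L^2(\nu)$ at $\nu$, and let $\Pi_\nu$ be the orthogonal projection onto it. The gradient flow of~\eqref{opt:vi} is then
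\begin{equation}\label{eq:gf}
\partial_t\nu_t=\nabla\cdot\big(\nu_t\,\nabla_\calq J(\nu_t)\big),\qquad
\nabla_\calq J(\nu):=\Pi_\nu(\nabla V+\nabla\log\nu).
\end{equation}
The Fokker--Planck representation asks that the projection act on the drift alone:
\begin{equation}\label{eq:fp}
\partial_t\nu_t=\nabla\cdot\big(\nu_t\,\Pi_{\nu_t}\nabla V\big)+\Delta\nu_t .
\end{equation}
The diffusion representation is the McKean--Vlasov equation
\begin{equation}\label{eq:sde}
dX_t=-(\Pi_{\nu_t}\nabla V)(X_t)\,dt+\sqrt2\,dB_t,\qquad \nu_t=\Law(X_t)\in\calq ,
\end{equation}
whose solutions are understood to be continuous in mean square.

For MFVI the $i$-th component of $\Pi_\nu\nabla V$ is $\ex_\nu[\partial_iV\mid\theta_i]$, and~\eqref{eq:fp} is the system of equations in~\cite{glnz,lacker}. For the Gaussian family, $\Pi_\nu\nabla V=\ex_\nu\nabla V+(\ex_\nu\nabla^2V)(\theta-m)$, where $m$ is the mean of $\nu$~\cite{lambert}.

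\section{Formulation for Exponential Families}
\label{sec:form}

We give $C^\infty(\R^d)$ the topology of locally uniform convergence of all derivatives. For a closed linear subspace $\calf\subset C^\infty(\R^d)$ that contains the constants, put
\[
\calq=\{\nu\in\cals:\log\nu\in\calf\},\qquad
\calq^\circ=\{\nu\in\calq:\nabla\log\nu\in L^2(\nu)\}.
\]
Thus $\calq^\circ$ is the part of the family on which the gradient of $J$ is defined.

\begin{definition}[{\bf Admissible family}]
The exponential family $\calq$ is admissible if
\begin{enumerate}
\item[(A1)] $\calf$ is the closed linear span of the potentials of members of $\calq^\circ$;
\item[(A2)] $f(a+c\,\cdot)\in\calf$ for all $f\in\calf$, $a\in\R^d$ and $c>0$;
\item[(A3)] $|\theta|^2\in\calf$, that is, $\gamma\in\calq$.
\end{enumerate}
\end{definition}

Condition (A1) excludes unused directions in $\calf$. For instance, it prevents us from describing the Gaussians by the space of cubic polynomials.

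A velocity field $\nabla\psi$ changes the potential $f=-\log\nu$ at the rate
\[
L_\nu\psi:=\Delta\psi-\nabla f\cdot\nabla\psi .
\]
The field is tangent to the family when this rate lies in $\calf$.

\begin{definition}[{\bf Tangent space}]
For $\nu\in\calq$, the space $\calt_\nu$ is the closure in $L^2(\nu)$ of
$\{\nabla\psi:\ \psi\in C^\infty(\R^d),\ \nabla\psi\in L^2(\nu),\ L_\nu\psi\in\calf\}$.
\end{definition}

\begin{definition}[{\bf Rate of expansion}]
For $\nu,\sigma\in\calq^\circ$, let
\[
R_V(\nu,\sigma):=\ip{\nabla_\calq J(\nu)}{T_\nu^\sigma-\id}_\nu+\ip{\nabla_\calq J(\sigma)}{T_\sigma^\nu-\id}_\sigma .
\]
\end{definition}

This is the expression that (B4) gives for $\frac{d}{dt}\frac12W_2^2(\nu_t,\sigma_t)$ along two solutions of~\eqref{eq:gf}. Contraction at rate $\lambda$ is the inequality $R_V\le-\lambda W_2^2$. We use this differential form because it makes sense for every family, with no need to construct solutions of~\eqref{eq:gf} first.

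For a subspace $E\subset\R^d$, let $\Sym(E)$ be the symmetric operators on $E$, extended by zero on $E^\perp$. A \emph{Jordan algebra} on $E$ is a linear subspace of $\Sym(E)$ that contains the identity of $E$ and the square of each of its elements. It contains every function of each of its elements, in the sense of the spectral calculus. With $A,B,C$ it also contains $A\circ B:=AB+BA$, then $2ABA=A\circ(A\circ B)-A^2\circ B$, and then $ABC+CBA$ by polarization.

\begin{definition}[{\bf Split family}]\label{def:split}
The family $\calq$ is split if there are an orthogonal decomposition $\R^d=E_0\oplus E_1\oplus\dots\oplus E_r$ and a Jordan algebra $\cala_0$ on $E_0$ such that $\calf$ consists of the functions
\[
c+a\cdot\theta^0+\tfrac12\,\theta^0\cdot A\theta^0+\sum_{j=1}^rf_j(\theta^j),
\]
with $c\in\R$, $a\in E_0$, $A\in\cala_0$ and $f_j\in C^\infty(E_j)$. Here $\theta^j$ is the component of $\theta$ in $E_j$, and both $r=0$ and $E_0=\{0\}$ are allowed.
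\end{definition}

A split family is admissible. Its members are the products
\begin{equation}\label{eq:member}
\nu=N(m,\Sigma)\otimes\nu^1\otimes\dots\otimes\nu^r ,
\end{equation}
where $\Sigma\in\cala_0$ is positive definite and each $\nu^j$ is an arbitrary smooth positive density on $E_j$ with finite second moment. Examples of $\cala_0$ are the full, diagonal, scalar, exchangeable and symmetric circulant matrices. In general $\cala_0$ is isomorphic to a direct sum of spin factors and of algebras of real, complex or quaternionic Hermitian matrices~\cite{jnw,jensen}.

\begin{theorem}\label{thm:main}
For an admissible family $\calq$ the following are equivalent.
\begin{enumerate}
\item[(a)] \emph{(Gradient flow.)} There is $K<\infty$ such that $R_V(\nu,\sigma)\le K\,W_2^2(\nu,\sigma)$ for all $V\in\calv_1$ and all $\nu,\sigma\in\calq^\circ$.
\item[(b)] \emph{(Geodesics.)} $\calq$ is displacement convex.
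\item[(c)] \emph{(PDE.)} $\nabla\log\nu\in\calt_\nu$ for all $\nu\in\calq^\circ$, so that~\eqref{eq:gf} and~\eqref{eq:fp} coincide.
\item[(d)] \emph{(SDE.)} For every $V\in\calv_1$ and every initial law in $\calq^\circ$, equation~\eqref{eq:sde} has a solution whose laws remain in $\calq$.
\item[(e)] $\calq$ is split.
\end{enumerate}
When they hold, $R_V\le-\lambda W_2^2$ for all $\lambda>0$ and $V\in\calv_\lambda$.
\end{theorem}

The theorem follows from Propositions~\ref{pro:gf} and~\ref{pro:pde} and Theorem~\ref{thm:split} below.

\begin{cor}\label{cor:examples}
\begin{enumerate}
\item[(i)] An admissible family that contains all product measures in $\cals$ satisfies (a)--(d) if and only if it is the block mean-field family of a partition of the coordinates.
\item[(ii)] The Markov random fields in $\cals$ on a graph satisfy (a)--(d) if and only if the graph is a disjoint union of cliques. The same is true of the Gaussian Markov random fields.
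\item[(iii)] For $n\ge2$, the family with polynomial potentials of degree at most $2n$ satisfies none of (a)--(d).
\end{enumerate}
\end{cor}

\begin{proof}
(i) Here $\theta_i^3\in\calf$ for each $i$. In a split family this places each coordinate axis inside one of $E_1,\dots,E_r$.

(ii) The space $\calf$ is defined by $\partial_i\partial_jf=0$ for nonadjacent $i\ne j$. Its elements are sums of smooth functions of cliques, and cutting these off in their own variables shows (A1). The quadratic forms in $\calf$ are those with the zero pattern of the graph. If $i\sim j\sim k$ with $i\ne k$, the square of the adjacency matrix of this path has a nonzero $(i,k)$ entry. So these forms are closed under squaring only if every component is a clique. In that case both families are visibly split.

(iii) Small perturbations of $|\theta|^{2n}$ span $\calf$, so the family is admissible. A split $\calf$ of finite dimension contains only polynomials of degree at most two.
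\end{proof}

\begin{remark}
Condition (A3) ties the family to the metric, and the equivalence needs it. If $\Sigma$ is not a multiple of $I$, the family $\{N(m,c\Sigma):m\in\R^d,\,c>0\}$ satisfies (b) but not (d).
\end{remark}

\subsection{Reduction to two algebraic properties}

Until the end of Sec.~\ref{sec:pde}, $\calq$ is admissible. Let $\calf_k$ be the space of homogeneous polynomials of degree $k$ in $\calf$, and let
\[
\cala:=\{A\in\Sym(\R^d):\theta\cdot A\theta\in\calf\}.
\]
By (A3), $I\in\cala$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $f\in\calf$, then $\partial_if$ and $\theta\cdot\nabla f$ are in $\calf$. Hence $\calf$ contains the affine functions, and each $\calt_\nu$ contains $\id$ and the constant fields.
\item[(ii)] If $f\in\calf$ and $a\in\R^d$, the term of degree $k$ in the Taylor expansion of $f(a+\cdot)$ at $0$ is in $\calf_k$. In particular $\nabla^2f(a)\in\cala$.
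\item[(iii)] A smooth function that is the limit of a sequence in $\calf$ in the sense of distributions belongs to $\calf$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(a,c)\mapsto f(a+c\,\cdot)$ is smooth with values in $C^\infty(\R^d)$, and it takes values in the closed subspace $\calf$ for $c>0$. So all its derivatives lie in $\calf$ for $c\ge0$. This gives (ii) and the first claim of (i). The rest of (i) follows from (A3) and the identities $L_\nu(a\cdot\theta)=-a\cdot\nabla f$ and $L_\nu(|\theta|^2/2)=d-\theta\cdot\nabla f$.

For (iii), let $g_n\in\calf$ converge to $g$ and let $\eta\in C_c^\infty$. Each $g_n*\eta$ is a limit of combinations of translates of $g_n$, so it lies in $\calf$. Since $g_n*\eta\to g*\eta$ in $C^\infty(\R^d)$, we get $g*\eta\in\calf$. Now let $\eta$ tend to the Dirac mass.
\end{proof}

The next statement is proved in Sec.~\ref{app:algebra}.

\begin{proposition}\label{pro:algebra}
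The family $\calq$ is split provided that
\begin{enumerate}
\item[(R1)] $\cala$ is a Jordan algebra, and
\item[(R2)] for each unit vector $v$ with $vv^\top\in\cala$, either $\calf$ contains every power of $v\cdot\theta$, or $\partial_v^3f\equiv0$ for every $f\in\calf$.
\end{enumerate}
\end{proposition}

\section{Classification: Gradient Flow Representation}
\label{sec:gf}

All computations in this section take place at $\gamma$. We write
\[
\Pi=\Pi_\gamma,\qquad T_\sigma=T_\gamma^\sigma,\qquad T_\sigma^\perp=T_\sigma-\Pi T_\sigma,
\]
and let $\overline{\calq^\circ}$ be the closure of $\calq^\circ$ in $(\calp_2,W_2)$. This closure is invariant under translations, and by Lemma~\ref{lem:basic}(i) a translation of $\sigma$ does not change $T_\sigma^\perp$.

The argument has three stages. Comparing $\gamma$ with a very wide member of the family gives an inequality on half-spaces. This inequality forces certain optimal maps to be tangent. Finally, tangent maps reveal which polynomials lie in $\calf$.

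\subsection{An inequality on half-spaces}

\begin{lemma}\label{lem:half}
Suppose that (a) or (b) holds. Then for all $\sigma\in\overline{\calq^\circ}$, all unit vectors $v$ and all $x\in\R$,
\begin{equation}\label{eq:half}
\int_{\{v\cdot\theta>x\}}v\cdot\Pi T_\sigma\,d\gamma\ \le\ \int(v\cdot\theta)_+\,d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous in $\sigma$ by (B1), so we may take $\sigma\in\calq^\circ$.

Assume (a). Let $u$ be smooth and convex, with $0\le u'\le1$ and $u''$ compactly supported, and put $U(\theta)=u(v\cdot\theta)$. Let $\sigma_c\in\calq^\circ$ be the image of $\sigma$ under $\theta\mapsto c\theta$, so that $T_{\sigma_c}=cT_\sigma$. Apply (a) to the pair $\gamma,\sigma_c$ with $V=|\theta|^2/2+\beta U$. Since $R_V$ is affine in $\beta$, letting $\beta\to\infty$ yields
\[
\ip{\Pi\nabla U}{cT_\sigma-\id}_\gamma+\ip{\Pi_{\sigma_c}\nabla U}{T_{\sigma_c}^\gamma-\id}_{\sigma_c}\le0 .
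\]
We have $|\nabla U|\le1$ and $\|\id\|_{L^2(\gamma)}=\|T_{\sigma_c}^\gamma\|_{L^2(\sigma_c)}=\sqrt d$. Moreover $\id\in\calt_{\sigma_c}$. Therefore
\[
c\,\ip{\nabla U}{\Pi T_\sigma}_\gamma\le\ip{\nabla U}{\id}_{\sigma_c}+2\sqrt d\le c\int(v\cdot\theta)_+\,d\sigma+2\sqrt d .
\]
Divide by $c$, let $c\to\infty$, and then let $u'$ tend to the indicator of $(x,\infty)$.

Assume (b). By (B2), $T_\sigma=\id+\nabla\psi$ with $\psi$ smooth. For $0\le s<1$ the map $\id+s\nabla\psi$ is strongly monotone, hence a diffeomorphism of $\R^d$. It pushes $\gamma$ to a density $e^{-f_s}\in\calq$, where
\[
f_s(\theta+s\nabla\psi(\theta))=f_0(\theta)+\log\det\big(I+s\nabla^2\psi(\theta)\big).
\]
Thus $f_s(\theta)$ is smooth on $[0,1)\times\R^d$, and $L_\gamma\psi=\partial_sf_s|_{s=0}$ belongs to $\calf$. Hence $\Pi T_\sigma=T_\sigma$, and the left side of~\eqref{eq:half} is at most $\int(v\cdot T_\sigma)_+\,d\gamma$, which equals the right side.
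\end{proof}

\begin{lemma}\label{lem:oned}
Assume~\eqref{eq:half}. Let $\sigma\in\overline{\calq^\circ}$ and let $v$ be a unit vector such that $v\cdot T_\sigma(\theta)=\tau(v\cdot\theta)$ for a continuous nondecreasing function $\tau$. Then
\[
\ip{(v\cdot\theta)v}{T_\sigma^\perp}_\gamma\ge0 .
\]
If equality holds, then also $\ip{\tau(v\cdot\theta)v}{T_\sigma^\perp}_\gamma=0$.
\end{lemma}

\begin{proof}
Fix $x$ and apply~\eqref{eq:half} to the translate of $\sigma$ by $-\tau(x)v$. For this translate the right side equals $\int_{\{v\cdot\theta>x\}}(v\cdot T_\sigma-\tau(x))\,d\gamma$. Subtracting the left side gives
\[
h(x):=\int_{\{v\cdot\theta>x\}}v\cdot T_\sigma^\perp\,d\gamma\ge0 .
\]
The function $h$ is continuous. Since $T_\sigma^\perp$ is orthogonal to the constants, we also have $h(x)=-\int_{\{v\cdot\theta\le x\}}v\cdot T_\sigma^\perp\,d\gamma$. Use the first formula for $x>0$ and the second for $x<0$. Fubini's theorem then gives
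\[
\int_\R h(x)\,dx=\ip{(v\cdot\theta)v}{T_\sigma^\perp}_\gamma .
\]
This proves the inequality. In the case of equality $h\equiv0$. Then $\ex_\gamma[v\cdot T_\sigma^\perp\mid v\cdot\theta]=0$, which gives the last claim.
\end{proof}

\subsection{From optimal maps to potentials}

The next lemma is a computation with Hermite polynomials, carried out in Sec.~\ref{app:hermite}.

\begin{lemma}\label{lem:hermite}
\begin{enumerate}
\item[(i)] If $S$ is symmetric and the field $S\theta$ lies in $\calt_\gamma$, then $S\in\cala$.
\item[(ii)] Let $v$ be a unit vector and let $\tau$ be continuous and not a polynomial. If $\tau(v\cdot\theta)v\in\calt_\gamma$, then $\calf$ contains every power of $v\cdot\theta$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{pro:gf}
Each of (a) and (b) implies (e).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:half}, inequality~\eqref{eq:half} holds. We verify the hypotheses of Proposition~\ref{pro:algebra}.

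\emph{Proof of (R1).} Let $A\in\cala$ and let $|s|$ be small. Then $\sigma=N(0,(I+sA)^{-1})$ is in $\calq^\circ$, and $T_\sigma=S\theta$ with $S=(I+sA)^{-1/2}$. Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $S$. By Lemma~\ref{lem:oned}, the $d$ numbers $\ip{(v_i\cdot\theta)v_i}{T_\sigma^\perp}_\gamma$ are nonnegative. Their sum is $\ip{\id}{T_\sigma^\perp}_\gamma=0$, so they all vanish.

The map $T_\sigma$ is a linear combination of the fields $(v_i\cdot\theta)v_i$. Hence $\|T_\sigma^\perp\|^2=\ip{T_\sigma}{T_\sigma^\perp}_\gamma=0$. Lemma~\ref{lem:hermite}(i) now gives $(I+sA)^{-1/2}\in\cala$ for all small $s$. Differentiating twice at $s=0$ shows that $A^2\in\cala$.

\emph{Proof of (R2).} Choose orthonormal coordinates $\theta=(\theta_1,\theta')$ with $v=e_1$. Then $\theta_1^2$ and $|\theta'|^2$ both lie in $\calf$. Suppose that $\calf$ does not contain every power of $\theta_1$, and let $f$ be a potential of a member of $\calq^\circ$. By (A1) it suffices to show that $\partial_1^3f\equiv0$.

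We concentrate the measure on a line; when $d=1$ this step is simply omitted. Let $g_\epsilon$ be the density of $N(0,\epsilon I)$ on $\R^{d-1}$. Let $a'$ be a Lebesgue point of the integrable function $w(\theta')=\int e^{-f}d\theta_1$, with $w(a')<\infty$. Almost every $a'$ qualifies. Consider the finite measures
\[
\mu_\epsilon(d\theta)=e^{-f(\theta)-\theta_1^2/2}\,g_\epsilon(\theta'-a')\,d\theta .
\]
After normalization they belong to $\calq^\circ$. As $\epsilon\downarrow0$ they converge vaguely to $e^{-f(y,a')-y^2/2}dy\otimes\delta_{a'}$. The integrals $\int e^{\theta_1^2/2}d\mu_\epsilon=(w*g_\epsilon)(a')$ converge to $w(a')$. The integral of $1+|\theta|^2$ over $\{|\theta'-a'|>1\}$ tends to zero, because $(1+|\theta|^2)e^{-\theta_1^2/2}g_\epsilon(\theta'-a')$ tends to zero uniformly on that set. Hence the normalized measures converge in $W_2$. After a translation we obtain
\[
\sigma:=\rho\otimes\delta_0\in\overline{\calq^\circ},\qquad
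\rho(y)\propto e^{-f(y,a')-y^2/2},\qquad \int e^{y^2/2}\,d\rho<\infty .
\]

Now $T_\sigma=\tau(\theta_1)e_1$, where $\tau$ is the continuous increasing map from $N(0,1)$ to $\rho$. The field $\theta_1e_1$ is in $\calt_\gamma$, because $L_\gamma(\theta_1^2/2)=1-\theta_1^2\in\calf$. So equality holds in Lemma~\ref{lem:oned}, and $\ip{T_\sigma}{T_\sigma^\perp}_\gamma=0$. Thus $T_\sigma\in\calt_\gamma$, and Lemma~\ref{lem:hermite}(ii) shows that $\tau$ is a polynomial.

Since $e^{\tau^2/2}$ is integrable against $N(0,1)$, the degree of $\tau$ is one. Therefore $\rho$ is Gaussian and $\partial_1^3f(\cdot,a')\equiv0$. This holds for almost every $a'$, and by continuity for all $a'$.
\end{proof}

\section{Classification: PDE and SDE Representations}
\label{sec:pde}

\subsection{Necessity}

\begin{proposition}\label{pro:pde}
Each of (c) and (d) implies (e).
\end{proposition}

\begin{proof}
Let $\nu=e^{-f}\in\calq^\circ$. We first show that $L_\nu f=\Delta f-|\nabla f|^2$ lies in $\calf$.

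Under (c) there are smooth $\psi_n$ with $L_\nu\psi_n\in\calf$ and $\nabla\psi_n\to\nabla f$ in $L^2(\nu)$. Then $L_\nu\psi_n\to L_\nu f$ in the sense of distributions, and Lemma~\ref{lem:basic}(iii) applies.

Under (d), take $V=|\theta|^2/2$. Since $\id$ is always tangent,~\eqref{eq:sde} is the Ornstein--Uhlenbeck equation. Rescaling its laws, we find that $e^{-f_t}:=\nu*N(0,2tI)$ belongs to $\calq$ for all $t>0$. The initial density is smooth and integrable, so $f_t(\theta)$ is smooth on $[0,\infty)\times\R^d$. Hence $L_\nu f=\partial_tf_t|_{t=0}\in\calf$.

As $\Delta f\in\calf$, in both cases we have
\begin{equation}\label{eq:square}
|\nabla f|^2\in\calf\quad\text{for every potential $f$ of a member of $\calq^\circ$.}
\end{equation}
Let $A\in\cala$ be positive definite and put $q=\theta\cdot A\theta/2$. Applying~\eqref{eq:square} to $f$, $q$ and $f+q$ gives $\nabla f\cdot A\theta\in\calf$. The positive definite elements span $\cala$. So by linearity and (A1),
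\begin{equation}\label{eq:linear}
\nabla f\cdot A\theta\in\calf\qquad\text{for all }f\in\calf,\ A\in\cala .
\end{equation}
The choice $f=\theta\cdot A\theta/2$ proves (R1).

For (R2), take coordinates with $v=e_1$. By~\eqref{eq:linear} the operator $\theta_1\partial_1$ preserves $\calf_k$. It is diagonal in the basis of monomials of degree $k$, and $\theta_1^k$ is the only one with eigenvalue $k$. Hence $\theta_1^k\in\calf$ as soon as this monomial occurs in some element of $\calf_k$. By Lemma~\ref{lem:basic}(ii), that happens whenever $\partial_1^kf\not\equiv0$ for some $f\in\calf$.

Suppose that $\calf$ does not contain every power of $\theta_1$. Since $\calf$ is closed under differentiation, there is a largest $n$ with $\theta_1^n\in\calf$. Every element of $\calf$ is then a polynomial of degree at most $n$ on each line parallel to $e_1$. By (A1), some potential $f$ of a member of $\calq^\circ$ has degree exactly $n$ on some such line. On that line $|\nabla f|^2$ is a sum of squares of real polynomials, one of which has degree $n-1$. So~\eqref{eq:square} gives $2n-2\le n$, that is, $n\le2$. This proves (R2), and Proposition~\ref{pro:algebra} applies.
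\end{proof}

\subsection{The representations of a split family}

Let $\calq$ be split. We write $\nabla_j$ for the gradient along $E_j$ and $\pr$ for the Hilbert--Schmidt orthogonal projection of $\Sym(E_0)$ onto $\cala_0$. For $\nu\in\calp_2$ put $m=\ex_\nu\theta^0$, and define a vector field $b[\nu]$ by its components
\begin{equation}\label{eq:drift}
\begin{aligned}
b^0[\nu](\theta)&=\ex_\nu\nabla_0V+\pr\big(\ex_\nu\nabla_0^2V\big)(\theta^0-m),\\
b^j[\nu](\theta)&=\int\nabla_jV(\theta^j,y^{-j})\,\nu(dy),\qquad j=1,\dots,r,
\end{aligned}
\end{equation}
where $y^{-j}$ collects the components of $y$ other than $y^j$. We need one fact about the tangent spaces, proved in Sec.~\ref{app:tangent}.

\begin{lemma}\label{lem:tangent}
Let $\calq$ be split, $\nu\in\calq$ and $\xi\in\calt_\nu$. Then each component $\xi^j$ is a function of $\theta^j$ alone, and $\xi^0=a+S\theta^0$ for some $a\in E_0$ and $S\in\cala_0$.
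\end{lemma}

\begin{theorem}\label{thm:split}
Let $\calq$ be split and $V\in\calv_\lambda$.
\begin{enumerate}
\item[(i)] Properties (b) and (c) hold, and $R_V\le-\lambda W_2^2$ on $\calq^\circ\times\calq^\circ$.
\item[(ii)] $\Pi_\nu\nabla V=b[\nu]$ for every $\nu\in\calq$.
\item[(iii)] For each initial law $\nu_0\in\calq^\circ$, equation~\eqref{eq:sde} has a unique solution with laws in $\calq$. These laws solve~\eqref{eq:gf} and~\eqref{eq:fp}. For every $\sigma\in\calq$ and almost every $t$,
\begin{equation}\label{eq:evi}
\frac{d}{dt}\frac12W_2^2(\nu_t,\sigma)+\frac\lambda2W_2^2(\nu_t,\sigma)\le J(\sigma)-J(\nu_t).
\end{equation}
\item[(iv)] Problem~\eqref{opt:vi} has a unique solution $\nu_*$. Any two flows $\nu_t,\sigma_t$ as in (iii) satisfy
\[
W_2(\nu_t,\sigma_t)\le e^{-\lambda t}W_2(\nu_0,\sigma_0),\qquad W_2(\nu_t,\nu_*)\le e^{-\lambda t}W_2(\nu_0,\nu_*).
\]
\end{enumerate}
\end{theorem}

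\begin{proof}
(i) Definition~\ref{def:split} shows that $\nabla f\cdot\nabla\psi\in\calf$ for all $f,\psi\in\calf$. So $L_\nu$ preserves $\calf$, and
\begin{equation}\label{eq:inside}
\nabla\psi\in\calt_\nu\quad\text{whenever }\psi\in\calf\text{ and }\nabla\psi\in L^2(\nu).
\end{equation}
Taking $\psi=\log\nu$ gives (c).

The optimal map between two measures of the form~\eqref{eq:member} acts block by block. On $E_j$ with $j\ge1$ it is a smooth diffeomorphism, by (B2). On $E_0$, between covariances $\Sigma$ and $\Sigma'$, it is affine with matrix
\[
S=\Sigma^{-1/2}\big(\Sigma^{1/2}\Sigma'\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}\in\cala_0 .
\]
Along the geodesic the factors on $E_1,\dots,E_r$ stay smooth and positive. The covariance on $E_0$ is $S_s\Sigma S_s\in\cala_0$, where $S_s=(1-s)I+sS$. This proves (b).

It also shows that $T_\nu^\sigma$ is the gradient of an element of $\calf$, so $T_\nu^\sigma-\id\in\calt_\nu$ by~\eqref{eq:inside}. We may therefore insert $\Pi_\nu$ in (B3), which gives
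\begin{equation}\label{eq:convex}
\ip{\nabla_\calq J(\nu)}{T_\nu^\sigma-\id}_\nu\le J(\sigma)-J(\nu)-\frac\lambda2W_2^2(\nu,\sigma)
\end{equation}
for $\nu\in\calq^\circ$ and $\sigma\in\calq$. Adding the same inequality with $\nu$ and $\sigma$ exchanged yields the bound on $R_V$.

(ii) The field $b[\nu]$ has linear growth and is the gradient of an element of $\calf$, so it lies in $\calt_\nu$. It remains to check that $\nabla V-b[\nu]$ is orthogonal to the fields described in Lemma~\ref{lem:tangent}. For $j\ge1$ this holds because $b^j[\nu]=\ex_\nu[\nabla_jV\mid\theta^j]$. On $E_0$ the difference has mean zero. With $H=\ex_\nu\nabla_0^2V$ and $S\in\cala_0$, Gaussian integration by parts gives
\[
\ex_\nu\big[(\nabla_0V-b^0[\nu])\cdot S(\theta^0-m)\big]=\tfrac12\tr\big[(H-\pr H)(\Sigma S+S\Sigma)\big].
\]
This vanishes because $\Sigma S+S\Sigma\in\cala_0$.

(iii) The second and third derivatives of $V$ are bounded. Hence the map $X\mapsto b[\Law X](X)$ on square integrable random vectors is Lipschitz on bounded sets and has linear growth. Picard iteration gives a unique global solution of
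\[
dX_t=-b[\nu_t](X_t)\,dt+\sqrt2\,dB_t,\qquad \nu_t=\Law(X_t).
\]
Once the curve $\nu_t$ is fixed, the blocks solve separate equations with independent noises and initial values, so they are independent. For $j\ge1$ their densities are smooth and positive by (B5). The equation on $E_0$ is linear, so that block is a nondegenerate Gaussian. Its covariance solves
\[
\dot\Sigma_t=2I-A_t\Sigma_t-\Sigma_tA_t,\qquad A_t=\pr\big(\ex_{\nu_t}\nabla_0^2V\big),
\]
and this equation preserves $\cala_0$. Thus $\nu_t\in\calq$. By (ii), $X$ is the unique solution of~\eqref{eq:sde}, and It\^o's formula gives~\eqref{eq:fp}.

By (B5) the Fisher information of $\nu_t$ is integrable on bounded time intervals. In particular $\nu_t\in\calq^\circ$ for almost every $t$, so (c) turns~\eqref{eq:fp} into~\eqref{eq:gf}. Now~\eqref{eq:evi} follows from (B4) and~\eqref{eq:convex}.

(iv) The first estimate is the standard consequence of~\eqref{eq:evi} for two curves~\cite[Lemma~4.3.4]{ags}. To find a minimizer, enlarge $\calq$ by allowing a semidefinite $\Sigma$ and arbitrary probability measures $\nu^j$ in~\eqref{eq:member}. The enlarged set is weakly closed. The relative entropy with respect to $p$ has weakly compact sublevel sets, so it has a minimizer $\nu_*$ on this set.

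As the minimum is finite, the Gaussian factor of $\nu_*$ is nondegenerate. Minimizing over one other factor at a time gives $\nu_*^j\propto\exp(-\int V(\theta^j,y^{-j})\,\nu_*(dy))$. Hence $\nu_*\in\calq$. By (b) and (B3),
\[
J(\nu)-J(\nu_*)\ge\frac\lambda2W_2^2(\nu,\nu_*)\qquad\text{for all }\nu\in\calq .
\]
This proves uniqueness. Together with~\eqref{eq:evi} for $\sigma=\nu_*$, it also proves the second estimate.
\end{proof}

\section{General Parametric Families}
\label{sec:param}

Mixtures and normalizing flows are not exponential families. However, two of the properties above make sense for an arbitrary set of measures. One is displacement convexity. The other is invariance under the heat flow, which is what~\eqref{eq:fp} and~\eqref{eq:sde} require when the drift vanishes. For a scale invariant family it is also what they require for the posterior $\gamma$.

\begin{theorem}\label{thm:param}
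Let $\calq\subset\calp_2$ be displacement convex, and suppose that $\mu*N(0,tI)\in\calq$ for all $\mu\in\calq$ and $t>0$. If $(\calq,W_2)$ has finite Hausdorff dimension, then every member of $\calq$ is a Gaussian measure, possibly degenerate.
\end{theorem}

The hypothesis on the dimension holds whenever $\calq$ is the image of a subset of some $\R^N$ under a map that is locally H\"older continuous with a fixed exponent.

\begin{proof}
\emph{Step 1: adding dilations.} Let $\hat\calq$ consist of the images of members of $\calq$ under the maps $\theta\mapsto c\theta$, $c>0$. It is a locally Lipschitz image of $\calq\times(0,\infty)$, so its dimension is finite. An optimal plan remains optimal when its two coordinates are multiplied by positive constants, and the new geodesic consists of dilates of points of the old one. So $\hat\calq$ is displacement convex. It is invariant under the heat flow, and hence under the adjoint $P_t^*$ of the Ornstein--Uhlenbeck semigroup $P_t=e^{tL_\gamma}$.

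Fix $\mu\in\calq$ and put $\rho=\mu*\gamma\in\calq$. Write $T_\gamma^\rho=\nabla\varphi=\id+\nabla\psi$, where $\varphi$ is convex and $\psi\in L^2(\gamma)$ has mean zero. We have $P_t^*\rho\to\gamma$ as $t\to\infty$. By (B1), the geodesic $\sigma_\epsilon=(\id+\epsilon\nabla\psi)_\sharp\gamma$, $0\le\epsilon\le1$, therefore lies in the closure of $\hat\calq$. So do the measures $P_t^*\sigma_\epsilon$, because $P_t^*$ is a contraction for $W_2$.

\emph{Step 2: $\varphi$ is a polynomial.} Suppose it is not. The span of $\{P_t\psi:t>0\}$ then has infinite dimension. Indeed, if it had finite dimension it would contain $\psi$, and it would be spanned by eigenfunctions of the self-adjoint operator $P_1$, which are polynomials.

Given $n$, choose $t_1,\dots,t_n$ such that the fields $\nabla P_{t_i}\psi$ are linearly independent. Since $C_c^\infty$ is dense in the Gaussian Sobolev space, there are $\chi_1,\dots,\chi_n\in C_c^\infty$ with
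\[
\ip{\nabla P_{t_i}\chi_j}{\nabla\psi}_\gamma=\ip{\nabla\chi_j}{\nabla P_{t_i}\psi}_\gamma=\delta_{ij}.
\]
Define a Lipschitz map $M:\calp_2\to\R^n$ by $M_j(\nu)=\int\chi_j\,d(\nu-\gamma)$. By Taylor's formula, $M$ differs from an affine function by $O(\ell^2)$ along any geodesic of length $\ell$. In what follows the implied constants do not depend on $\epsilon$.

Put $\nu_0=\gamma$ and $\nu_i=P_{t_i}^*\sigma_\epsilon$ for $1\le i\le n$. The Hessians of the functions $P_{t_i}\chi_j$ are bounded. Hence, with $e_0=0$,
\begin{equation}\label{eq:vertices}
W_2(\nu_i,\gamma)=O(\epsilon),\qquad M(\nu_i)=\epsilon e_i+O(\epsilon^2),\qquad 0\le i\le n .
\end{equation}
The absolutely continuous members of $\hat\calq$ are dense in its closure, by invariance under the heat flow. Replace each $\nu_i$ by such a member at distance at most $\epsilon^2$. Then~\eqref{eq:vertices} still holds.

We map the standard simplex into $\hat\calq$ by iterating geodesics. Let $G_0=\nu_0$. Let $G_k(x_0,\dots,x_k)$ be the point at time $x_k$ on the geodesic from $G_{k-1}\big((x_0,\dots,x_{k-1})/(1-x_k)\big)$ to $\nu_k$, with $G_k=\nu_k$ when $x_k=1$. By (B1) these geodesics are unique and $G_k$ is continuous. Induction on $k$ shows that all these points are within $O(\epsilon)$ of $\gamma$, and that
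\[
\epsilon^{-1}M(G_n(x))=(x_1,\dots,x_n)+O(\epsilon)
\]
uniformly on the simplex.

By Brouwer's theorem, a continuous map on an $n$-simplex that is sufficiently close to the identity covers a ball. So for small $\epsilon$ we find that $M(\hat\calq)$ contains a ball of $\R^n$. As $M$ is Lipschitz, $\hat\calq$ has dimension at least $n$. Since $n$ is arbitrary, this is a contradiction.

\emph{Step 3: $\varphi$ is quadratic.} The density $\rho=\mu*\gamma$ extends to an entire function on $\mathbb{C}^d$. By (B1), the Monge--Amp\`ere equation
\[
\rho(\nabla\varphi(z))\,\det\nabla^2\varphi(z)=(2\pi)^{-d/2}e^{-(z_1^2+\dots+z_d^2)/2}
\]
holds for almost every real $z$. Both sides are entire, so it holds on all of $\mathbb{C}^d$. The right side never vanishes. The polynomial $\det\nabla^2\varphi$ therefore has no complex zero, and so it is a positive constant. By (B6), $\varphi$ is quadratic. Hence $\mu*\gamma$ is Gaussian, and dividing characteristic functions shows that $\mu$ is Gaussian.
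\end{proof}

\begin{remark}
None of the three hypotheses can be dropped. Mixtures of two Gaussians form a family of finite dimension that is preserved by the heat flow. The translates and dilates of one non-Gaussian law form a displacement convex family of finite dimension. The absolutely continuous laws that are rotationally symmetric about their mean (compare~\cite{radial}) have both properties, but infinite dimension. This last family is not exponential, and we do not classify the families that are neither exponential nor of finite dimension.
\end{remark}

\appendix

\section{Background Material}
\label{app:background}

\begin{enumerate}
\item[(B1)] \emph{Optimal maps}~\cite[Ch.~5, 7, 9]{villani}, \cite{mccann}. Let $\nu,\sigma\in\calp_2$ with $\nu$ absolutely continuous. The optimal plan is unique and is induced by $T_\nu^\sigma$, the unique gradient of a convex function that pushes $\nu$ to $\sigma$. The unique geodesic is $((1-s)\id+sT_\nu^\sigma)_\sharp\nu$. The map $\sigma\mapsto T_\nu^\sigma$ is continuous from $\calp_2$ to $L^2(\nu)$. If $\sigma$ is also absolutely continuous, then $\sigma(T_\nu^\sigma)\det\nabla T_\nu^\sigma=\nu$ holds $\nu$-almost everywhere.

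\item[(B2)] \emph{Regularity}~\cite{caf,cf}. If $\nu,\sigma\in\cals$, then $T_\nu^\sigma$ is a smooth diffeomorphism of $\R^d$.

\item[(B3)] \emph{Convexity}~\cite[Ch.~9, 10]{ags}. For $V\in\calv_\lambda$, the functional $J$ is $\lambda$-convex along geodesics. If $\nu\in\cals$ has finite Fisher information, then $J(\nu)<\infty$, and for all $\sigma\in\calp_2$,
\[
J(\sigma)\ge J(\nu)+\ip{\nabla V+\nabla\log\nu}{T_\nu^\sigma-\id}_\nu+\frac\lambda2W_2^2(\nu,\sigma).
\]

\item[(B4)] \emph{Derivative of the distance}~\cite[Theorems~8.3.1 and~8.4.7]{ags}. Let $\nu_t$ be a continuous curve of absolutely continuous measures in $\calp_2$ with $\partial_t\nu_t=\nabla\cdot(\nu_t\xi_t)$, where $\|\xi_t\|^2_{L^2(\nu_t)}$ is locally integrable in $t$. Then the curve is locally absolutely continuous, and $\frac{d}{dt}\frac12W_2^2(\nu_t,\sigma)=\ip{\xi_t}{T_{\nu_t}^\sigma-\id}_{\nu_t}$ for almost every $t$.

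\item[(B5)] \emph{Linear Fokker--Planck equations}~\cite[Ch.~6--8]{bkrs}. Let $dX_t=-b(t,X_t)\,dt+\sqrt2\,dB_t$, where $b$ is continuous and its spatial derivatives of each positive order are bounded. For $t>0$ the law of $X_t$ has a smooth positive density. If the initial law has finite entropy and second moment, then the Fisher information of the law of $X_t$ is integrable on bounded time intervals.

\item[(B6)] \emph{The J\"orgens--Calabi--Pogorelov theorem}~\cite{pog}. A smooth convex function on $\R^d$ whose Hessian determinant is a positive constant is a quadratic polynomial.
\end{enumerate}

\section{Proofs}
\label{app:proofs}

Throughout, $\eta_R=\eta(\cdot/R)$, where $\eta$ is smooth, compactly supported, takes values in $[0,1]$ and equals one on the unit ball.

\subsection{Proof of Proposition~\ref{pro:algebra}}
\label{app:algebra}

\begin{proof}
\emph{Step 1: decomposing $\cala$.} Suppose that $\cala$ contains a matrix of rank one. Let $E\ne\{0\}$ be a maximal subspace with $\Sym(E)\subset\cala$, and let $P\in\cala$ be the orthogonal projection onto $E$. We claim that every $S\in\cala$ preserves $E$.

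Take a unit vector $v\in E$ and put $w=(I-P)Sv$. Then
\[
B:=wv^\top+vw^\top=(I-P)S\,vv^\top+vv^\top S(I-P)\in\cala .
\]
Hence $ww^\top=B^2-|w|^2vv^\top\in\cala$. For any $u\in E$, choose $A\in\Sym(E)$ with $Av=u$. Then $uw^\top+wu^\top=AB+BA\in\cala$. So $\Sym(E+\R w)\subset\cala$, and maximality forces $w=0$. This proves the claim.

It follows that $\cala$ is the direct sum of $\Sym(E)$ and a Jordan algebra on $E^\perp$. Repeating the argument, we obtain an orthogonal decomposition $\R^d=G\oplus E_1\oplus\dots\oplus E_s$ with
\[
\cala=\cala_G\oplus\Sym(E_1)\oplus\dots\oplus\Sym(E_s),
\]
where $\cala_G$ is a Jordan algebra on $G$ that contains no matrix of rank one. By Lemma~\ref{lem:basic}(ii), the Hessian of every $f\in\calf$ is block diagonal. Hence $f=f_G+f_1+\dots+f_s$, where each term depends only on the corresponding component, and $\nabla^2f_G$ takes values in $\cala_G$.

\emph{Step 2: $f_G$ has degree at most two.} Let $C$ be the symmetric trilinear form of the third derivatives of $f_G$ at some point. For each $e\in G$, the matrix $C_e=C(e,\cdot,\cdot)$ is a derivative of $\nabla^2f_G$, so it lies in $\cala_G$. Suppose that $C\ne0$.

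Following a standard device from submanifold geometry~\cite{ejiri}, let $e$ maximize $C(x,x,x)$ on the unit sphere of $G$, with value $\kappa>0$. For unit vectors $w\perp e$, the first and second order conditions give $C(e,e,w)=0$ and $C(e,w,w)\le\kappa/2$. So $\kappa$ is a simple eigenvalue of $C_e$, with eigenvector $e$. The spectral projection $ee^\top$ then lies in $\cala_G$, which is a contradiction.

\emph{Step 3: the remaining blocks.} Fix $j$, and suppose that some $f\in\calf$ has a nonzero third derivative along $E_j$ at some point $a$. Then $\partial_v^3f(a)\ne0$ for a dense set of unit vectors $v\in E_j$. By (R2) and closedness, $\calf$ contains $(v\cdot\theta)^k$ for all $v\in E_j$ and all $k$. These powers span the polynomials on $E_j$, which are dense in $C^\infty(E_j)$. Hence $C^\infty(E_j)\subset\calf$.

Let $E_0$ be the sum of $G$ and of those $E_j$ on which every $f_j$ has degree at most two. Let $\cala_0$ be the corresponding summand of $\cala$, and renumber the other blocks. Every $f\in\calf$ then has the form in Definition~\ref{def:split}. Conversely, $\calf$ contains the affine functions, the quadratic forms of $\cala_0$ and the spaces $C^\infty(E_j)$ for $j\ge1$. So $\calq$ is split.
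\end{proof}

\subsection{Proof of Lemma~\ref{lem:hermite}}
\label{app:hermite}

\begin{proof}
The formula $(q,p)\mapsto q(\partial)p$ defines an inner product on the homogeneous polynomials of degree $k\ge1$. Let $q$ be orthogonal to $\calf_k$, and let $H_q=\gamma^{-1}q(-\partial)\gamma$ be the associated Hermite polynomial. We claim that
\begin{equation}\label{eq:normal}
\ip{\xi}{\nabla H_q}_\gamma=0\qquad\text{for all }\xi\in\calt_\gamma .
\end{equation}
It suffices to treat $\xi=\nabla\psi$ with $\psi$ smooth and $L_\gamma\psi\in\calf$. By Lemma~\ref{lem:basic}(ii), $q(\partial)L_\gamma\psi\equiv0$. The function $h_R=\gamma^{-1}q(-\partial)(\eta_R\gamma)$ has compact support, so integration by parts gives
\[
0=\int\eta_R\,q(\partial)L_\gamma\psi\,d\gamma=\int h_R\,L_\gamma\psi\,d\gamma=-\ip{\nabla\psi}{\nabla h_R}_\gamma .
\]
The gradients $\nabla h_R$ agree with $\nabla H_q$ on the ball of radius $R$, and for $R\ge1$ they are bounded by one fixed polynomial. Letting $R\to\infty$ proves~\eqref{eq:normal}.

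(i) Let $B$ be symmetric and orthogonal to $\cala$, and take $q=\theta\cdot B\theta/2$. Then $q$ is orthogonal to $\calf_2$ and $\nabla H_q=B\theta$. So~\eqref{eq:normal} gives $\tr(SB)=0$. Since $B$ is arbitrary, $S\in\cala$.

(ii) Choose coordinates with $v=e_1$, and let $\mathrm{He}_k$ be the monic Hermite polynomials in one variable. A monomial $\theta^\alpha$ corresponds to the Hermite polynomial $\prod_i\mathrm{He}_{\alpha_i}(\theta_i)$. Therefore
\[
\ip{\tau(\theta_1)e_1}{\nabla H_q}_\gamma=k\,q(e_1)\,\ex_\gamma\big[\tau(\theta_1)\,\mathrm{He}_{k-1}(\theta_1)\big].
\]
As $\tau$ is not a polynomial, the expectation is nonzero for infinitely many $k$. For each such $k$,~\eqref{eq:normal} shows that $q(\partial)\theta_1^k=k!\,q(e_1)=0$ for every $q$ orthogonal to $\calf_k$. Hence $\theta_1^k\in\calf_k$. Differentiation gives all lower powers.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tangent}}
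\label{app:tangent}

\begin{proof}
Let $\calg_\nu$ be the closure of $\{\nabla\chi:\chi\in C_c^\infty\}$ in $L^2(\nu)$, and write $\dv_\nu\xi=\nu^{-1}\nabla\cdot(\nu\xi)$. Every square integrable gradient of a smooth function belongs to $\calg_\nu$. To see this, truncate the values of the function and then multiply by $\eta_R$. We also have the uniqueness property
\begin{equation}\label{eq:liouville}
\xi\in\calg_\nu\ \text{ and }\ \dv_\nu\xi\ \text{constant}\quad\Longrightarrow\quad\xi=0 .
\end{equation}
Indeed, testing with $\eta_R$ shows that the constant is zero, and then $\xi$ is orthogonal to $\calg_\nu$.

The fields described in the lemma form a closed subspace. So it suffices to consider a smooth $\psi$ with $\nabla\psi\in L^2(\nu)$ and $L_\nu\psi=\sum_{j=0}^rg_j(\theta^j)\in\calf$. Write $\nu^0=N(m,\Sigma)$ and put $\zeta^j=\ex_\nu[\nabla_j\psi\mid\theta^j]$. This operation is continuous in $L^2$, and it sends gradients of test functions on $\R^d$ to gradients of test functions on $E_j$. Hence $\zeta^j\in\calg_{\nu^j}$ and $\zeta=(\zeta^0,\dots,\zeta^r)\in\calg_\nu$.

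Take $\chi\in C_c^\infty(E_j)$ with $\int\chi\,d\nu^j=0$. Test the equation for $\psi$ against $\chi(\theta^j)\eta_R(\theta^{-j})$. The terms $g_i$ with $i\ne j$ drop out by independence, and letting $R\to\infty$ gives
\[
\int\zeta^j\cdot\nabla\chi\,d\nu^j=-\int g_j\,\chi\,d\nu^j .
\]
Thus $\dv_{\nu^j}\zeta^j-g_j$ is constant for each $j$. So $\dv_\nu(\nabla\psi-\zeta)$ is constant, and~\eqref{eq:liouville} gives $\nabla\psi=\zeta$.

Finally, consider the functions $a\cdot\theta^0+\frac12\theta^0\cdot S\theta^0$ with $a\in E_0$ and $S\in\cala_0$, taken modulo constants. The operator $L_{\nu^0}$ maps this finite dimensional space to itself, because $\Sigma^{-1}S+S\Sigma^{-1}\in\cala_0$. It is injective by~\eqref{eq:liouville}, hence surjective. So some $\psi_0$ of this form has $L_{\nu^0}\psi_0-g_0$ constant. A last application of~\eqref{eq:liouville} gives $\zeta^0=\nabla\psi_0=a+S\theta^0$.
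\end{proof}

\end{document}
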